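\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rad}{Rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}

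\title{Sharp Approximation Exponents and Depth-free Complexity Bounds\\ for the Flow-induced Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function space for a neural network model should tell us how fast its members can be approximated and how many samples are needed to learn them. For residual networks, E, Ma and Wu introduced the flow-induced space $\cD_1$. They obtained nearly the Monte Carlo rate $L^{-1/2}$ in the depth $L$ on one subspace of it, and a Rademacher complexity bound on another. We show that every function in $\cD_1$ is approximated at the rate $L^{-1/2-3/(2d)}$ in input dimension $d\ge4$, with no increase of the path norm and no regularity assumption in time. The exponent does not depend on the hidden dimension, and it is optimal. We also show that the unit ball of $\cD_1$ itself has Rademacher complexity $O(\sqrt{\log(2d)/n})$. The latter argument removes the square-root depth factor from the known complexity bounds for ReLU networks with bounded path norm or bounded Frobenius norms.
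\end{abstract}

\section{Introduction}

The error of a supervised learning method has two sources: the model has finitely many parameters, and it is fitted to finitely many samples. Once a function space has been attached to the model, there are accordingly two questions to answer.
\begin{enumerate}
\item What is the best rate at which the model approximates functions in the space?
\item Does the norm of the space alone control the estimation error?
\end{enumerate}

For two-layer ReLU networks and the Barron space, both answers are known. Random sampling of $m$ neurons gives the error $m^{-1/2}$ \cite{EMW}. A careful choice gives $m^{-1/2-3/(2d)}$ \cite{Mat,Bach,SX,Siegel}, and this exponent is optimal \cite{SX}. The unit ball has Rademacher complexity $O(\sqrt{\log(2d)/n})$ \cite{Bach,EMW}.

For residual networks, E, Ma and Wu \cite{EMW} defined the flow-induced space $\cD_1$, whose norm is the continuum limit of the path norm. Their direct approximation theorem gives the error $L^{-(1-\delta)/2}$ for very large $L$. It applies to a subspace $\tilde\cD_2$, defined by a second moment condition and a Lipschitz condition in time. The later estimates that we know of for sampling such flows, in related settings, are also of Monte Carlo type \cite{Kam,Chizat}. For instance, Chizat \cite{Chizat} obtains $(mL)^{-1/2}+L^{-1}$ for $m$ neurons per layer under regularity assumptions, also along training. The complexity bound of \cite{EMW} needs yet another norm, in which each nonlinearity is charged a factor $2$. Whether this factor can be removed was left open there.

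In this paper we treat both questions on $\cD_1$ itself. Our main result, Theorem~\ref{thm:direct}, is that for $d\ge4$ and all $m$ and $L$,
\[
\|f-f_L\|\le C\,Q\Lambda\left((mL)^{-\frac12-\frac3{2d}}+\frac1L\right),\qquad \|\Theta\|_P\le Q .
\]
Here $C$ is an absolute constant, $Q$ is the path norm of a flow representing $f$, and $\Lambda$ is the total growth of the path norms of its hidden coordinates. Thus the exponent of the Barron space persists on the flow-induced space, however large the hidden dimension is. Theorem~\ref{thm:lower} shows that it cannot be improved. Theorem~\ref{thm:rad} and Corollary~\ref{cor:rad} answer the second question without the factor $2$.

Section~\ref{sec:barron} develops a substitute for Monte Carlo sampling and illustrates it on the Barron space. Section~\ref{sec:flow} deals with residual networks.

\medskip
\noindent{\bf Notations}: We write $X=[0,1]^d$ and $\sigma(s)=\max\{s,0\}$. The norm of $L^2(\mu)$ is denoted by $\|\cdot\|$, where $\mu$ is an arbitrary Borel probability measure on $X$. The function $\sigma$, absolute values and inequalities act entrywise on vectors and matrices, and $\be$ is the vector of ones. The letter $C$ stands for absolute constants. In particular, they do not depend on $\mu$ or on any dimension. Throughout,
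\[
\gamma=\frac12+\frac{3}{2\max\{d,4\}}\in\Big(\frac12,\frac78\Big].
\]

\section{The Barron space}\label{sec:barron}

We first state the results of this section. Their proofs are collected in Section~\ref{sec:proofs2}.

\subsection{The Barron space and its deep hull}

The Barron norm $\|f\|_\cB$ is the infimum of $\EE_\rho[|a|(\|b\|_1+|c|)]$ over the probability measures $\rho$ with $f(x)=\EE_\rho[a\sigma(b^Tx+c)]$ on $X$. The path norm of a two-layer network $\frac1m\sum_j a_j\sigma(b_j^Tx+c_j)$ is $\frac1m\sum_j|a_j|(\|b_j\|_1+|c_j|)$.

The neurons inside a deep network are no longer ridge functions of $x$, so we work with a larger dictionary.

\begin{definition}
$\cK$ is the smallest set of functions on $\RR^d$ that contains $1,x_1,\dots,x_d$, is convex and symmetric, is closed in the topology of pointwise convergence, and contains $\sigma(\phi)$ whenever it contains $\phi$.
\end{definition}

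This set contains the ReLU networks of path norm at most $1$, of every depth and width. Its fixed-depth versions are studied in \cite{EW,NN}. Writing a ReLU network as a difference of convex functions is a standard device \cite{ZNL}. We need the following quantitative form of it.

\begin{proposition}\label{prop:dc}
Every $\phi\in\cK$ satisfies $|\phi|\le1$ on $X$ and can be written as $(g-h)/2$, where $g,h$ are convex on $\RR^d$ and all their subgradients have $\ell_1$ norm at most $1$. The set $\cK$ is compact under locally uniform convergence, and so it contains all averages of its elements with respect to probability measures.
\end{proposition}

\subsection{Direct approximation theorems}

The next theorem replaces the law of large numbers. Each sample carries a time, and all initial segments in time are controlled at once. This is the property needed for flows.

\begin{theorem}\label{thm:sample}
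Let $(\Omega,\lambda)$ be a probability space. Let $\omega\mapsto\phi_\omega\in\cK$ and $\omega\mapsto t_\omega\in[0,1]$ be measurable, and assume that the law of $t_\omega$ has no atoms. For every integer $k\ge1$ there are $1\le n\le k$ and points $\omega_1,\dots,\omega_n$ with distinct times such that, for all $t\in[0,1]$,
\begin{align}
\Big\|\frac1n\sum_{r:\,t_{\omega_r}<t}\phi_{\omega_r}-\int_{t_\omega<t}\phi_\omega\,d\lambda\Big\|&\le Ck^{-\gamma},\label{eq:s1}\\
\Big|\frac1n\#\{r:t_{\omega_r}<t\}-\lambda(t_\omega<t)\Big|&\le Ck^{-\gamma}.\label{eq:s2}
\end{align}
The points can be taken from any given set of full measure. The same statement holds for the uniform norm on $X$, with an extra factor $\sqrt{d\log(2k)}$ in \eqref{eq:s1}.
\end{theorem}

\begin{theorem}\label{thm:barron}
For every $f$ with $\|f\|_\cB<\infty$ and every $m\ge1$, there is a two-layer network $f_m$ with $m$ neurons and path norm at most $\|f\|_\cB$ such that $\|f-f_m\|\le C\|f\|_\cB\,m^{-\gamma}$.
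\end{theorem}

\begin{remark}
The exponent in Theorem~\ref{thm:barron} is known \cite{Mat,Bach,SX,Siegel}. Those results are stated with constants depending on $d$, and the only addition here is that $C$ is absolute. Their proofs use the fact that the neurons are ridge functions, which is not available in Theorem~\ref{thm:sample}.
\end{remark}

\subsection{Proofs}\label{sec:proofs2}

\subsubsection{Proof of Proposition~\ref{prop:dc}}

Let $\cC$ be the set of convex functions $g$ on $\RR^d$ with $|g(x)|\le\max\{1,\|x\|_\infty\}$. If $p$ is a subgradient of $g$ at $x$, then letting $s\to\infty$ in $g(x+sv)\ge g(x)+sp^Tv$ gives $p^Tv\le\|v\|_\infty$. Hence $\|p\|_1\le1$. So $\cC$ is equi-Lipschitz and compact, and on it pointwise and locally uniform convergence agree. Moreover, $\cC$ is convex, contains $\pm1$ and $\pm x_j$, and is stable under maxima. Since
\[
\sigma\Big(\frac{g-h}2\Big)=\frac{\max\{g,h\}-h}2,
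\]
the compact set $(\cC-\cC)/2$ has all the properties that define $\cK$. It therefore contains $\cK$ as a closed subset. \qed

\subsubsection{Proof of Theorem~\ref{thm:sample}}

We start from a very large sample and halve it repeatedly, as in \cite{Mat,Siegel}. The halving step rests on two lemmas. The partition in the first one adapts the construction of Dudley and of Bronshtein and Ivanov for approximating convex bodies \cite{Dud,BI}. We apply it to a single averaged convex function.

\begin{lemma}\label{lm:trace}
Let $\phi_1,\dots,\phi_n\in\cK$, let $\nu$ be a probability vector, and let $\Sigma_\nu=\sum_r\nu_r\,\phi_r\otimes\phi_r$, acting on $L^2(\mu)$. Then $\tr\Sigma_\nu^{1/2}\le Cn^{1-\gamma}$.
\end{lemma}

\begin{proof}
Write $\phi_r=(g_r-h_r)/2$ as in Proposition~\ref{prop:dc}. Let $\nabla$ denote the subgradient of least Euclidean norm, which is a Borel function of $x$, and put
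\[
p(x)=\frac12\sum_r\nu_r\big(\nabla g_r(x)+\nabla h_r(x)\big).
\]
Then $\|p(x)\|_1\le1$ and $(p(x)-p(y))^T(x-y)\ge0$. Fix an integer $q\ge1$, and partition $X$ into cells according to the values of the two integer vectors
\[
a(x)=\lfloor qx\rfloor,\qquad b(x)=\lfloor q(x+d\,p(x))\rfloor .
\]

We count the cells. For an integer $s\ge1$, the number of points of $\mathbb Z^d$ with $\ell_1$ norm at most $sd$ is at most $2^d\binom{(s+1)d}{d}\le(2e(s+1))^d$. Since $\|b(x)\|_1\le3qd$, the vector $b$ takes at most $(8eq)^d$ values. If $b(x)=b(y)$, then
\begin{equation}\label{eq:cell}
\|x-y\|_2^2+2d\,(p(x)-p(y))^T(x-y)\le\|x-y+d(p(x)-p(y))\|_2^2\le \frac d{q^2}.
\end{equation}
In particular $\|x-y\|_1\le d/q$, and so $\|a(x)-a(y)\|_1\le2d$. Each value of $b$ is thus compatible with at most $(6e)^d$ values of $a$. The space $V_q$ of functions that are affine on every cell therefore has dimension at most $(d+1)(48e^2q)^d\le(710q)^d$.

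Choose a point $y$ in each cell. For $x$ in that cell and $g\in\{g_r,h_r\}$, set
\[
R_g(x)=g(x)-g(y)-\nabla g(y)^T(x-y).
\]
Convexity and $\|x-y\|_\infty\le1/q$ give
\[
0\le R_g(x)\le(\nabla g(x)-\nabla g(y))^T(x-y)\le 2/q .
\]
Averaging the middle inequality and using \eqref{eq:cell}, we get $\frac12\sum_r\nu_r(R_{g_r}+R_{h_r})\le1/(2q^2)$. Now $\phi_r$ differs from an element of $V_q$ by $(R_{g_r}-R_{h_r})/2$, and at every point of $X$,
\[
\sum_r\nu_r\Big(\frac{R_{g_r}-R_{h_r}}2\Big)^2\le\frac1q\sum_r\nu_r\frac{R_{g_r}+R_{h_r}}2\le\frac1{2q^3}.
\]

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma_\nu$. For any subspace $V$ of dimension at most $k$ we have $\sum_{j>k}s_j\le\sum_r\nu_r\operatorname{dist}(\phi_r,V)^2$. If $k\ge710^d$, we take $V=V_q$ with $q=\lfloor k^{1/d}/710\rfloor$. Otherwise we use $\sum_js_j\le1$. In both cases
\[
\sum_{j>k}s_j\le1420^3\,k^{-3/d}.
\]
Hence $ks_{2k}\le Ck^{-3/d}$, and so $\sqrt{s_j}\le Cj^{-\gamma}$ for all $j$. At most $n$ eigenvalues are nonzero, and $\sum_{j\le n}j^{-\gamma}\le8n^{1-\gamma}$.
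\end{proof}

We next use Banaszczyk's theorem on signed series (\cite{Ban}; see also \cite[Lemma 9]{Nik}):

\begin{quote}
Let $v_1,\dots,v_n$ be vectors of norm at most $1$ in a Euclidean space, and let $\Gamma$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2n)$. Then there are signs $\epsilon_r$ with $\sum_{r\le j}\epsilon_rv_r\in5\Gamma$ for all $j\le n$.
\end{quote}

Applying it after an optimal change of the Euclidean structure is a technique from discrepancy theory \cite{MNT,Nik}.

\begin{lemma}\label{lm:signs}
For any $\phi_1,\dots,\phi_n\in\cK$ there are signs $\epsilon_r$ with
\[
\max_{j\le n}\Big\|\sum_{r\le j}\epsilon_r\phi_r\Big\|\le Cn^{1-\gamma}.
\]
The same holds for the uniform norm on $X$, with an extra factor $\sqrt{d\log(2n)}$.
\end{lemma}

\begin{proof}
Let $S\le Cn^{1-\gamma}$ be one plus the bound of Lemma~\ref{lm:trace}. We work on the span of the $\phi_r$ in $L^2(\mu)$. Choose the probability vector $\nu$ that maximizes the trace of $T=(\Sigma_\nu+n^{-2}I)^{1/2}$. Then $\tr T\le S$ and $\|T\|_{\rm op}\le\sqrt2$. The derivative of the trace as $\nu$ moves toward the point mass at $r$ equals $\frac12\tr[T^{-1}(\phi_r\otimes\phi_r-\Sigma_\nu)]$, and it is not positive. Hence
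\[
\|T^{-1/2}\phi_r\|^2\le\tr(T^{-1}\Sigma_\nu)\le\tr T\le S .
\]
For a standard Gaussian vector $y$, the function $\|T^{1/2}y\|$ is $2^{1/4}$-Lipschitz and has mean at most $\sqrt S$. By Gaussian concentration, the body
\[
\Gamma=\{y:\|T^{1/2}y\|\le\sqrt S+2\sqrt{\log(2n)}\}
\]
has measure at least $1-1/(2n)$. Banaszczyk's theorem for $v_r=T^{-1/2}\phi_r/\sqrt S$ bounds all the partial sums by $5S+10\sqrt{S\log(2n)}$. This is at most $Cn^{1-\gamma}$, because $1-\gamma\ge1/8$.

For the uniform norm, let $X_n\subset X$ be a grid of $n^d$ points that is within $\ell_\infty$ distance $1/n$ of every point of $X$. We use the dual formula for the factorization norm \cite{LSS}. It says that if the matrix $(\sqrt{\nu_r\mu_x}\,F_{rx})$ has trace norm at most $S$ for all probability vectors $\nu,\mu$, then $F_{rx}=v_r^Tb_x$ for some vectors with $\|v_r\|_2\le1$ and $\|b_x\|_2\le S$. By Lemma~\ref{lm:trace}, this applies to $F_{rx}=\phi_r(x)$, $x\in X_n$. After a projection we may assume that the $b_x$ span the space. By the union bound,
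\[
\Gamma=\big\{y:|b_x^Ty|\le S\sqrt{2\log(4n^{d+1})}\ \text{ for all }x\in X_n\big\}
\]
has Gaussian measure at least $1-1/(2n)$. Banaszczyk's theorem gives the required bound on $X_n$. The partial sums are $n$-Lipschitz for $\|\cdot\|_\infty$, so passing to $X$ adds at most $1$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:sample} (Continued)}

Let $n$ be the largest power of $2$ not exceeding $k$, and draw $2^Jn$ independent points from $\lambda$. Almost surely they have distinct times and lie in the given set of full measure. By the law of large numbers in $C(X)$, the two errors in \eqref{eq:s1} and \eqref{eq:s2} for this sample tend to $0$ for each $t$ as $J\to\infty$. The convergence is uniform in $t$, since $|\phi_\omega|\le1$ and $[0,1]$ can be cut into finitely many intervals of arbitrarily small probability. Fix a sample for which both errors are at most $1/k$.

Suppose that the current sample has $2j$ points. List them in order of time, with functions $\phi_1,\dots,\phi_{2j}$. Apply Lemma~\ref{lm:signs} to $\psi_r=(\phi_{2r-1}-\phi_{2r})/2\in\cK$. Keep the point $2r-1$ if $\epsilon_r=1$, and the point $2r$ otherwise. Give the kept points weight $1/j$.

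The $r$-th pair changes the weighted sum by $\epsilon_r\psi_r/j$ and does not change the total weight. An initial segment in time consists of complete pairs and at most one further point. So the error in \eqref{eq:s1} grows by at most $Cj^{-\gamma}+1/(2j)$, and the error in \eqref{eq:s2} by at most $1/(2j)$. Summing over $j=n,2n,\dots,2^{J-1}n$ proves both bounds. For the uniform norm we sum $Cj^{-\gamma}\sqrt{d\log(2j)}$ instead. \qed

\subsubsection{Proof of Theorem~\ref{thm:barron}}

By homogeneity, for each $B>\|f\|_\cB$ we can write $f(x)=B\,\EE[\epsilon\,\sigma(b^Tx+c)]$, where $\epsilon=\pm1$ and $\|b\|_1+|c|\le1$. These parameters range over a compact set, so a weak limit gives such a representation with $B=\|f\|_\cB$. Attach an independent uniform time to each neuron, and apply \eqref{eq:s1} with $k=m$ and $t=1$. Padding with zero neurons and rescaling the outer weights gives $f_m$. \qed

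\section{Flow-induced function spaces}\label{sec:flow}

We now turn to residual networks. As before, the proofs come last, in Section~\ref{sec:proofs3}.

\subsection{Residual networks and their flows}

Let $z^0(x)=(x^T,1,0,\dots,0)^T\in\RR^D$. A residual network with parameters $\Theta=(\alpha,U_l,W_l)$ is given by
\begin{equation}\label{eq:resnet}
\hat z_0=z^0(x),\qquad \hat z_{l+1}=\hat z_l+\frac1LU_l\sigma(W_l\hat z_l),\qquad f_L(x;\Theta)=\alpha^T\hat z_L,
\end{equation}
where $U_l\in\RR^{D\times m}$ and $W_l\in\RR^{m\times D}$. Its path norm is
\[
\|\Theta\|_P=|\alpha|^T\hat N_L,\qquad\text{where}\quad \hat N_0=\be,\quad \hat N_{l+1}=\Big(I+\frac1L|U_l||W_l|\Big)\hat N_l .
\]
The constant coordinate of $z^0$ supplies the biases, as in the embedding of the Barron space in \cite{EMW}. All our upper bounds hold without it, with the same proofs.

\begin{definition}[\cite{EMW}]
Let $\alpha\in\RR^D$, and let $\{\rho_t\}_{t\in[0,1]}$ be a measurable family of probability distributions of $(U,W)$ such that $t\mapsto\EE_{\rho_t}|U||W|$ is integrable. Define $z$ and $N$ by
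\begin{align*}
z(x,0)&=z^0(x),& \dot z(x,t)&=\EE_{\rho_t}U\sigma(Wz(x,t)),\\
N(0)&=\be,& \dot N(t)&=(\EE_{\rho_t}|U||W|)\,N(t).
\end{align*}
We call $(\alpha,\{\rho_t\})$ a representation of the function $f=\alpha^Tz(\cdot,1)$ on $X$, and we set
\[
Q=|\alpha|^TN(1),\qquad \Lambda=\|N(1)\|_1-D .
\]
The space $\cD_1$ consists of the functions that have a representation, and $\|f\|_{\cD_1}=\inf Q$.
\end{definition}

The norm $\|f\|_{\tilde\cD_1}$ of \cite{EMW} is the infimum of $Q+\Lambda+\|\{\rho_t\}\|_{Lip}$, where the last term measures Lipschitz continuity in $t$. The norm $\|f\|_{\tilde\cD_2}\ge\|f\|_{\tilde\cD_1}$ is defined in the same way, with the entrywise root mean square of $|U||W|$ in the equation for $N$.

\begin{proposition}\label{prop:inK}
For every representation, $z_i(\cdot,t)\in N_i(t)\cK$ for all $i$ and $t$, and hence $\alpha^Tz(\cdot,1)\in Q\cK$. Likewise, $f_L(\cdot;\Theta)\in\|\Theta\|_P\,\cK$.
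\end{proposition}

\subsection{The direct approximation theorem and its optimality}

\begin{theorem}\label{thm:direct}
Let $f\in\cD_1$, and let $Q$ and $\Lambda$ belong to any representation of $f$. For every $L\ge1$ there is a network \eqref{eq:resnet}, with the same $D$ and $m$, such that
\[
\|f-f_L(\cdot;\Theta)\|\le C\,Q\Lambda\left(\frac1{(mL)^{\gamma}}+\frac1L\right)\qquad\text{and}\qquad\|\Theta\|_P\le Q .
\]
The same statement holds for the uniform norm on $X$, with the first term multiplied by $\sqrt{d\log(2mL)}$.
\end{theorem}

\begin{remark}
The direct theorem of \cite{EMW} assumes that $f\in\tilde\cD_2$ and
\[
L\ge C\big(m^4D^6\|f\|_{\tilde\cD_2}^5(\|f\|_{\tilde\cD_2}+D)^2\big)^{3/\delta}.
\]
It gives the error $\|f\|_{\tilde\cD_2}L^{-(1-\delta)/2}$ and the path norm $9\|f\|_{\tilde\cD_1}$. Since $Q\Lambda\le(Q+\Lambda)^2/4$, Theorem~\ref{thm:direct} gives the error $C\|f\|_{\tilde\cD_1}^2L^{-\gamma}$ for every $L$. In the range of $L$ above, the second factor of the norm is at most $CL^{\delta/2}$. So even in that range the bound improves, up to an absolute constant, by the factor $L^{-3/(2d)}$ for $d\ge4$.
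\end{remark}

The exponent cannot be increased, even if the path norm may grow polynomially in $L$.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $D\ge d+2$, and let $\mu$ be the Lebesgue measure. There is $c=c(d,D)>0$ with the following property. For all $m,L\ge1$ and $P\ge2$, some $f$ has a time-independent representation with $Q\le2$ and $\Lambda\le1$, and satisfies
\[
\inf_{\|\Theta\|_P\le P}\|f-f_L(\cdot;\Theta)\|\ge c\,\big(mL\log(mLP)\big)^{-\frac12-\frac3{2d}} .
\]
\end{theorem}

The two theorems match up to a logarithm whenever $(mL)^\gamma\le L$, and also for every fixed $m$.

\subsection{Bounds for the Rademacher complexity}

For samples $x_1,\dots,x_n$ and a vector $\xi$ of independent uniform signs, let
\[
\rad_n(\cF)=\frac1n\EE\sup_{f\in\cF}\sum_i\xi_if(x_i).
\]
For ReLU networks of depth $L$ with bounded path norm, or with bounded Frobenius norms, peeling off one layer at a time loses a factor $2^L$ \cite{NTS}. This is the origin of the weighted norms in \cite{EMWang,EMW}. Another modified flow-induced norm is used in \cite{HHL}.

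Golowich, Rakhlin and Shamir \cite{GRS} reduced the loss to $\sqrt L$, and they removed it at the price of a slower rate in $n$. The factor $\sqrt L$ also appears in the path norm bounds of \cite{BK,NN}. Sellke \cite{Sellke} removed it when the ratios of operator to Frobenius norms have summable products, and Shamir \cite{Shamir} obtains a different dependence on the norms at the rate $n^{-1/4}$. None of these bounds gives the rate $n^{-1/2}$ for the ball of $\cD_1$, where the depth is infinite.

We show that closing a set of nonnegative features under all ReLU operations costs only an additive term.

\begin{theorem}\label{thm:rad}
Let $\Phi\subset[0,\infty)^n$ be nonempty, with $\|\phi\|_2\le R$ for all $\phi\in\Phi$. Let $\cP(\Phi)$ be the smallest closed, convex and symmetric subset of $\RR^n$ that contains $\Phi$ and is stable under $\sigma$. Then
\[
\EE\sup_{g\in\cP(\Phi)}\xi^Tg\le\EE\sup_{\phi\in\Phi}\xi^T\phi+9R .
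\]
\end{theorem}

\begin{corollary}\label{cor:rad}
(i) Let $\cF_Q$ consist of all $f$ with $\|f\|_{\cD_1}\le Q$ and all residual networks with $\|\Theta\|_P\le Q$, for all $D$, $m$ and $L$. For any samples in $X$,
\[
\rad_n(\cF_Q)\le\frac{Q}{\sqrt n}\Big(9+\sqrt{\tfrac12\log(d+1)}\Big).
\]
(ii) Let $\cF$ consist of all scalar networks $W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$, of all depths $L\ge2$ and all widths, with $\prod_l\|W_l\|_F\le Q$. For any samples with $\|x_i\|_2\le1$, we have $\rad_n(\cF)\le10\,Q/\sqrt n$.
\end{corollary}

\begin{remark}
Depth independence for certain activations, including ReLU, is also asserted in \cite{Truong} on the basis of contraction inequalities. We do not use that work. For ReLU, the contraction inequality for a single layer with signed outputs does not hold with constant $1$. Indeed, for $F=\pm\{(1,0,-1),(1,1,0),(0,1,1)\}$, the expected supremum of $\xi^Tg$ is $3/2$ over $F$ and $7/4$ over $\pm\sigma(F)$. Our proof therefore does not count layers. It counts the accumulated negative weight.
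\end{remark}

\subsection{Proofs}\label{sec:proofs3}

\subsubsection{Proof of Proposition~\ref{prop:inK}}

If $y_j\in a_j\cK$ with $a_j\ge0$ for all $j$, then the definition of $\cK$ gives $(U\sigma(Wy))_i\in(|U||W|a)_i\,\cK$. For networks, the claim follows by induction on $l$. For flows, consider the Picard iterates
\[
z^{(0)}(t)=z^0,\qquad z^{(k+1)}(t)=z^0+\int_0^t\EE_{\rho_s}U\sigma(Wz^{(k)}(s))\,ds .
\]
Since $\cK$ contains averages, the integral equation for $N$ and induction on $k$ give $z^{(k)}_i(t)\in N_i(t)\cK$. The vector field has an integrable Lipschitz constant, so the iterates converge to $z$ for each $x\in\RR^d$. As $\cK$ is closed, the claim follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:direct}}

We may assume that $Q>0$ and $\Lambda>0$, since otherwise $U_l=W_l=0$ gives $f$ exactly. Put $\Lambda_i=N_i(1)-1$ and $L'=\lceil L/2\rceil$. We omit $x$ from the notation.

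\medskip\noindent{\it Step 1: choosing the neurons along the exact flow.}
Let $W_j^T$ be the $j$-th row of $W$. For each coordinate $i$, define a measure on the tuples $\omega=(s,U,W,j)$ by
\[
\lambda_i(d\omega)=|U_{ij}|\;|W_j|^TN(s)\;\rho_s(dU,dW)\,ds,
\]
with counting measure in $j$. Outside a null set we can define
\[
t_\omega=s,\qquad w_\omega=\frac{W_j}{|W_j|^TN(s)},\qquad \phi_\omega=\sgn(U_{ij})\,\sigma(w_\omega^Tz(s)).
\]
Then $|w_\omega|^TN(t_\omega)=1$, so $\phi_\omega\in\cK$ by Proposition~\ref{prop:inK}. The equations for $z$ and $N$ become
\begin{equation}\label{eq:integral}
z_i(t)=z_i^0+\int_{t_\omega<t}\phi_\omega\,d\lambda_i,\qquad N_i(t)=1+\lambda_i(t_\omega<t).
\end{equation}
In particular $\lambda_i$ has mass $\Lambda_i$, and $|z_i(t)-z_i(s)|\le|N_i(t)-N_i(s)|$ on $X$.

Let $k_i=\lfloor mL'\Lambda_i/\Lambda\rfloor$. If $k_i\ge1$, apply Theorem~\ref{thm:sample} to $\lambda_i/\Lambda_i$ with $k=k_i$, which gives $n_i\le k_i$ points. To each point we associate the time $t_\omega$, the inner weight $w_\omega$, and the outer weight $u\in\RR^D$ whose only nonzero entry is the $i$-th one, equal to $\sgn(U_{ij})\Lambda_i/n_i$. Replacing the two integrals in \eqref{eq:integral} by sums over these points causes errors of at most
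\[
C\Lambda_ik_i^{-\gamma}\le2C\Lambda_i^{1-\gamma}\Lambda^\gamma(mL')^{-\gamma}\le2C\Lambda(mL')^{-\gamma}.
\]
If $k_i=0$ we take no points, and the errors are at most $\Lambda_i\le\Lambda/(mL')$.

We treat the coordinates one after another, each time excluding the time $1$ and the times already used. This yields at most $mL'$ neurons $(t_r,u_r,w_r)$ with $0\le t_1<t_2<\dots<1$, such that for all $t$,
\begin{align}
z(t)&=z^0+\sum_{t_r<t}u_r\sigma(w_r^Tz(t_r))+\zeta(t),& \|\zeta_i(t)\|&\le\eta_0,\label{eq:zres}\\
N(t)&=\be+\sum_{t_r<t}|u_r||w_r|^TN(t_r)+\zeta'(t),& |\zeta'_i(t)|&\le\eta_0,\label{eq:Nres}
\end{align}
where $\eta_0=C\Lambda(mL)^{-\gamma}$.

\medskip\noindent{\it Step 2: forming the layers.}
Cut $[0,1]$ at the times $t_{m+1},t_{2m+1},\dots$, and also at $L'-1$ times that divide the increase of $\|N(t)\|_1$ into equal parts. This gives at most $2L'-1\le L$ intervals. Adding empty ones, we get $0=\tau_0\le\dots\le\tau_L=1$. Each interval $[\tau_l,\tau_{l+1})$ contains at most $m$ of the $t_r$, and on it every $N_i$ and every $z_i$ varies by at most $\Lambda/L'$.

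Let $l(r)$ be the index of the interval that contains $t_r$. Let $U_l$ have the columns $Lu_r$ and let $W_l$ have the rows $w_r^T$, for $l(r)=l$, padded with zeros. The resulting network satisfies
\begin{equation}\label{eq:disc}
\hat z_l=z^0+\sum_{l(r)<l}u_r\sigma(w_r^T\hat z_{l(r)}),\qquad \hat N_l=\be+\sum_{l(r)<l}|u_r||w_r|^T\hat N_{l(r)} .
\end{equation}

\medskip\noindent{\it Step 3: propagation of the error.}
Let $\eta=\eta_0+\Lambda/L'$, and let $E_l\in\RR^D$ have the entries $\|\hat z_{l,i}-z_i(\tau_l)\|+\Lambda/L'$. Then $\|\hat z_{l(r),i}-z_i(t_r)\|\le E_{l(r),i}$. Subtracting \eqref{eq:zres} at $t=\tau_l$ from \eqref{eq:disc}, and using that $\sigma$ is $1$-Lipschitz, we find
\[
E_l\le\eta\,\be+\sum_{l(r)<l}|u_r||w_r|^TE_{l(r)} .
\]
Comparison with the recursion for $\hat N_l$ gives $E_l\le\eta\hat N_l$, by induction on $l$. The same argument, starting from \eqref{eq:Nres}, gives $|\hat N_l-N(\tau_l)|\le\eta\hat N_l$. With $\hat f=\alpha^T\hat z_L$ and $\hat Q=|\alpha|^T\hat N_L$, we conclude that
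\[
\|f-\hat f\|\le\eta\hat Q,\qquad|\hat Q-Q|\le\eta\hat Q .
\]

\medskip\noindent{\it Step 4: rescaling the output.}
Let $\theta=\min\{1,Q/\hat Q\}$, and replace $\alpha$ by $\theta\alpha$. The path norm becomes $\theta\hat Q\le Q$. Also $1-\theta\le\eta$, and $\|f\|\le Q$ by Proposition~\ref{prop:inK}. Therefore
\[
\|f-\theta\hat f\|\le\theta\|f-\hat f\|+(1-\theta)\|f\|\le2\eta Q,
\]
which is the asserted bound. For the uniform norm, use the last assertion of Theorem~\ref{thm:sample} in Step 1. Since $k_i\le mL$, this multiplies $\eta_0$ by at most $\sqrt{d\log(2mL)}$, and the other steps are unchanged. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We compare metric entropies, as is done for two-layer networks in \cite{SX}. Let $\mathcal G$ be the set of finite two-layer networks of path norm at most $1$. Each $f\in\mathcal G$ equals $\EE[\epsilon\,\sigma(b^Tx+c)]$ with $\epsilon=\pm1$ and $\|b\|_1+|c|\le1$. Let these neurons write into coordinate $d+2$ at all times, and let $\alpha$ read that coordinate. This is a time-independent representation of $f$ with $Q\le2$ and $\Lambda\le1$.

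Siegel and Xu \cite{SX} proved that the symmetric convex hull of $\{\sigma(\omega^Tx+b):\|\omega\|_2=1,\ |b|\le2\}$ has $n$-th dyadic entropy number at least $c(d)n^{-1/2-3/(2d)}$ in $L^2$ of the unit ball. Map the ball affinely into $X$, which changes path norms and $L^2$ norms by factors bounded in terms of $d$. It follows that for some $c_d>0$ and all $n\ge1$,
\begin{equation}\label{eq:entropy}
\mathcal G\ \text{ cannot be covered by $2^n$ balls of radius } c_dn^{-\gamma}.
\end{equation}

We now cover the networks with $\|\Theta\|_P\le P$. In the variables $y_{l,i}=\hat z_{l,i}/\hat N_{l,i}$, a layer has the form $y\mapsto\operatorname{diag}(\theta)y+\bar U\sigma(\bar Wy)$. Explicitly, with $v=|W_l|\hat N_l$ and $0/0=0$,
\[
\theta_i=\frac{\hat N_{l,i}}{\hat N_{l+1,i}},\qquad \bar U_{ij}=\frac{(U_l)_{ij}v_j}{L\hat N_{l+1,i}},\qquad \bar W_{ji}=\frac{(W_l)_{ji}\hat N_{l,i}}{v_j}.
\]
We have $\theta_i+\sum_j|\bar U_{ij}|\le1$ and $\sum_i|\bar W_{ji}|\le1$. Under these constraints a layer maps $[-1,1]^D$ into itself and is $1$-Lipschitz for $\|\cdot\|_\infty$. The output is $P\bar\alpha^Ty_L$ with $\|\bar\alpha\|_1\le1$.

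There are at most $4DmL$ normalized parameters. Round each of them toward zero to a multiple of $h=1/(4PDmLn)$. This preserves the constraints, and it changes the output by at most $P(L(1+m+D)+D)h\le1/n$. The number of rounded networks is at most $(3/h)^{4DmL}$.

Take $n=\lceil C'mL\log(mLP)\rceil$ with $C'=C'(d,D)$ large. Then this number is at most $2^n$, and $1/n\le c_dn^{-\gamma}/4$ because $\gamma<1$. By \eqref{eq:entropy}, some $f\in\mathcal G$ is at distance at least $c_dn^{-\gamma}/2$ from all the networks. \qed

\subsubsection{Proof of Theorem~\ref{thm:rad}}

We work with nonempty sets $\cA$ of pairs $(f,\theta)\in\RR^n\times\RR$, where $\|f\|_2\le R$ and the offsets $\theta$ are bounded above. Put
\[
\cR(\cA)=\EE\sup_{(f,\theta)\in\cA}(\xi^Tf+\theta),\qquad\kappa=\sqrt2R .
\]
The quantity $\cR$ is unchanged by taking convex hulls. Since $\xi$ takes finitely many values, $\cR(\cA)$ is the supremum of $\cR$ over the finite subsets of $\cA$. We alternate contraction and concentration, as Sellke \cite{Sellke} does across blocks of layers. Both tools are standard; for the first, see \cite{MZ}.

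\begin{lemma}\label{lm:tools}
(a) Replacing every pair $(f,\theta)$ by $(\sigma(f),\theta)$ does not increase $\cR$. This holds for any bounded set of vectors $f$.

(b) $\cR(\cA\cup\cA')\le\max\{\cR(\cA),\cR(\cA')\}+\kappa$.
\end{lemma}

\begin{proof}
(a) We change one coordinate $i$ at a time. Condition on the other signs and absorb their terms into $\theta$. The expectation over $\xi_i$ is then $\frac12\sup(\theta+\theta'+\sigma(f_i)-\sigma(f_i'))$, where the supremum runs over two pairs. This is at most $\frac12\sup(\theta+\theta'+|f_i-f_i'|)$, and by symmetry the absolute value can be dropped.

(b) Let $Z$ and $Z'$ be the two suprema, and let $Z^{(i)}$ be the value of $Z$ after flipping $\xi_i$. Testing with a nearly maximizing pair gives $\sum_i(Z-Z^{(i)})_+^2\le4R^2$. By the Efron--Stein inequality, $\operatorname{Var}Z\le\frac12\EE\sum_i(Z-Z^{(i)})_+^2\le\kappa^2$, and likewise for $Z'$. For the centered variables $\bar Z,\bar Z'$ we get $\EE\max\{\bar Z,\bar Z'\}=\frac12\EE|\bar Z-\bar Z'|\le\kappa$.
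\end{proof}

We normalize each neuron so that its \emph{positive} incoming weights sum to one, and we record its path norm $M$. Let $\cN_0=\Phi\times\{1\}$, and let $\cN_{k+1}$ consist of the pairs
\begin{equation}\label{eq:node}
f=\sigma\Big(\sum_up_uf_u-\sum_uq_uf_u\Big),\qquad M=\sum_u(p_u+q_u)M_u .
\end{equation}
Here the sums are finite, $(f_u,M_u)\in\cN_k$, $p_u,q_u\ge0$ and $\sum_up_u=1$. By induction, $0\le f\le\sum_up_uf_u$, and hence $\|f\|_2\le R$. Also $M\ge1$ and $\cN_k\subset\cN_{k+1}$. Set
\[
r_0=\EE\sup_{\phi\in\Phi}\xi^T\phi\ge0,\qquad G=r_0+5\kappa,\qquad\cA_k=\{(f,-GM):(f,M)\in\cN_k\}.
\]

\begin{lemma}\label{lm:key}
$\cR(\cA_k)\le-2\kappa$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We have $\cR(\cA_0)=-5\kappa$. Assume the bound for $k$, and let
\[
\cH=\conv\big(\cA_k\cup\{(0,-2\kappa)\}\big).
\]
By Lemma~\ref{lm:tools}(b), $\cR(\cH)\le-\kappa$. Fix an integer $J\ge1$. For a set $\cE$ of pairs with nonnegative vectors, define
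\[
\cT\cE=\conv\Big\{\big(\sigma(f-h/J),\ \theta+\beta/J\big):(f,\theta)\in\cE,\ (h,\beta)\in\cH\Big\}.
\]
Since $h\ge0$, the new vectors are again nonnegative and have norm at most $R$. Lemma~\ref{lm:tools}(a) and the symmetry of $\xi$ give
\[
\cR(\cT\cE)\le\cR(\cE)+\cR(\cH)/J\le\cR(\cE)-\kappa/J .
\]
So $J$ applications of $\cT$ gain $\kappa$, which pays for one union. Accordingly, let $\cE_0=\conv(\Phi\times\{0\})$ and
\[
\cE_j=\begin{cases}\conv(\cT\cE_{j-1}\cup\cE_0)&\text{if $J$ divides $j$},\\ \cT\cE_{j-1}&\text{otherwise}.\end{cases}
\]
Then $\cR(\cE_{(i+1)J})\le\max\{\cR(\cE_{iJ})-\kappa,\ r_0\}+\kappa$, and therefore
\begin{equation}\label{eq:clock}
\cR(\cE_{iJ})\le r_0+\kappa\qquad\text{for all }i\ge0 .
\end{equation}

We claim the following for $0\le\ell\le k+1$. If $(f,M)\in\cN_\ell$, then for \emph{every} sufficiently large $j$ there is a $\theta$ with
\begin{equation}\label{eq:claim}
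(f,\theta)\in\cE_j,\qquad\theta\ge-G(M-1)-2\kappa(1+\ell/J).
\end{equation}
For $\ell=0$, the pair $(f,0)$ lies in $\cE_{iJ}$ with $i=\lfloor j/J\rfloor$. We reach $\cE_j$ by fewer than $J$ steps with $(h,\beta)=(0,-2\kappa)$. These leave $f$ unchanged and lower the offset by at most $2\kappa$.

Suppose that the claim holds for some $\ell\le k$, and let $(f,M)$ be given by \eqref{eq:node} with $(f_u,M_u)\in\cN_\ell\subset\cN_k$. Since $\cE_j$ is convex, for all large $j$ it contains a pair $(\sum_up_uf_u,\bar\theta)$ with
\[
\bar\theta\ge-G\Big(\sum_up_uM_u-1\Big)-2\kappa(1+\ell/J).
\]
Let $\tau=\sum_uq_u$ and $s=\lfloor J\tau\rfloor+1$, so that $0<s/J-\tau\le1/J$. The pair
\[
(h,\beta)=\frac Js\Big[\sum_uq_u\,(f_u,-GM_u)+\Big(\frac sJ-\tau\Big)(0,-2\kappa)\Big]
\]
belongs to $\cH$. Take $s$ steps with this pair. Because $\sigma(\sigma(a)-b)=\sigma(a-b)$ for $b\ge0$, the resulting vector is $\sigma(\sum_up_uf_u-sh/J)=f$. The resulting offset is at least $\bar\theta-G\sum_uq_uM_u-2\kappa/J$. This proves \eqref{eq:claim} for $\ell+1$ at the index $j+s$. As $s$ does not depend on $j$, the claim follows.

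By \eqref{eq:claim}, any finitely many elements of $\cN_{k+1}$ are represented in a common set $\cE_{iJ}$. With \eqref{eq:clock}, this gives
\[
\cR(\cA_{k+1})\le r_0+\kappa-G+2\kappa\Big(1+\frac{k+1}J\Big)=-2\kappa+\frac{2\kappa(k+1)}J .
\]
Letting $J\to\infty$ completes the induction.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:rad} (Continued)}

Let $\cP'$ be the set of finite sums $g=\sum_uc_uf_u/M_u$ with $(f_u,M_u)\in\bigcup_k\cN_k$ and $\sum_u|c_u|\le1$. It is convex and symmetric, and it contains $\Phi$. It is also stable under $\sigma$. To see this, let $a=\sum_u\sigma(c_u)/M_u$. If $a=0$, then $\sigma(g)=0$. Otherwise, use \eqref{eq:node} with $p_u=\sigma(c_u)/(aM_u)$ and $q_u=\sigma(-c_u)/(aM_u)$. This gives $\sigma(g)=af=(aM)f/M$ with $aM=\sum_u|c_u|\le1$. Hence $\cP(\Phi)$ lies in the closure of $\cP'$.

Let $Y(\xi)$ be the supremum of $\xi^Tf-GM$ over $\bigcup_k\cN_k$. By Lemma~\ref{lm:key}, $\EE Y\le-2\kappa$. Since $M\ge1$, every $g\in\cP'$ satisfies
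\[
\xi^Tg\le G+\max\{Y(\xi),Y(-\xi),0\}.
\]
Two applications of Lemma~\ref{lm:tools}(b) bound the expectation of this maximum by $\kappa$. The total is $r_0+6\sqrt2R\le r_0+9R$. \qed

\subsubsection{Proof of Corollary~\ref{cor:rad}}

(i) Let $\Phi$ consist of the $d+1$ vectors of sample values of the constant $1$ and of the coordinate functions. Then we can take $R=\sqrt n$. Subtracting $\be/2$ from each vector does not change $r_0$ and leaves vectors of norm at most $\sqrt n/2$. Massart's finite class bound thus gives $r_0\le\sqrt{\frac n2\log(d+1)}$. By the minimality of $\cK$, the sample vector of every $\phi\in\cK$ lies in $\cP(\Phi)$. Proposition~\ref{prop:inK} then places the sample vectors of $\cF_Q$ in the closed set $Q\cP(\Phi)$, and Theorem~\ref{thm:rad} applies.

(ii) Let $\Phi=\{(\sigma(w^Tx_i))_{i\le n}:\|w\|_2\le1\}$. Again $R=\sqrt n$, and Lemma~\ref{lm:tools}(a) gives $r_0\le\EE\|\sum_i\xi_ix_i\|_2\le\sqrt n$. Let $v$ be the vector of Euclidean norms of the rows of $W_1$. By induction on the layers, the sample vector of the network lies in $(|W_L|\cdots|W_2|v)\,\cP(\Phi)$. Finally, $|W_L|\cdots|W_2|v\le\prod_l\|W_l\|_F\le Q$. \qed

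\section{Concluding remarks}

The approximation and complexity estimates now refer to the same hypothesis class, the networks with $\|\Theta\|_P\le Q$, so they can be combined. Suppose that $\hat f$ minimizes the empirical squared error over this class, for $n$ independent noiseless samples of $f\in\cD_1$. Apply Theorem~\ref{thm:direct} to the empirical measure, and Corollary~\ref{cor:rad} together with symmetrization and contraction. For $d\ge4$ the result is
\[
\EE\|f-\hat f\|^2\le CQ^2\left(\frac{\Lambda^2}{L^{1+3/d}}+\sqrt{\frac{\log(2d)}n}\right).
\]
Both terms have the same order as the corresponding bounds for two-layer networks on the Barron space.

Some questions remain. The approximation bound involves $\Lambda$, which is finite for every representation but is not controlled by $Q$. We do not know the best rate that holds uniformly on the ball $\{\|f\|_{\cD_1}\le1\}$. For $d\le3$ we obtain the exponent $7/8$ and do not claim that it is optimal. For $d\ge4$ a logarithmic gap remains between Theorems~\ref{thm:direct} and~\ref{thm:lower}. Finally, our networks come from an existence theorem for signs, and we make no claim that gradient descent finds them.

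\end{document}
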